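# Nearly Optimal Reconstruction of Every Two-State Symmetric Phylogeny without Short Internal Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a binary tree with $n$ leaves, on which $k$ sites evolve independently under the two-state symmetric model. Let $h(T)$ be the squared Hellinger distance, for one site, from $T$ to the set of trees with another structure and arbitrary edge lengths. With fewer than $1/(4h(T))$ sites, no method can reliably tell $T$ from some competitor, even when it is shown both trees.

We prove that this is essentially the only obstacle to reconstruction, unless $T$ has very short internal edges. Given a lower bound $f\le1$ on the internal edge lengths, a polynomial-time agglomerative algorithm recovers the unrooted structure of $T$ with high probability once $k\ge C\,h(T)^{-1}(\log(nk)/f)^{10}$, where $C$ is an absolute constant. Nothing is assumed about the shape of the tree, its longest edge, or a molecular clock. For fixed $f$, the algorithm is thus within a polylogarithmic factor of the testing bound on each individual tree. It reads only the pairwise distance matrices of $O(f^{-1}\log^2(nk))$ batches of sites. We also show that a polynomial dependence on $1/f$ cannot be avoided by methods of this kind.

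## 1 Introduction

Let $T$ be a tree whose $n$ leaves carry sequences of $k$ sites. A reconstruction method tries to recover the structure of $T$ from these sequences, often through their pairwise distances. Its performance is measured by its convergence rate, the number of sites needed for success to be likely. We study this rate in the two-state symmetric model.

Two approaches have been used. The first bounds the largest error in the distance matrix. Atteson (1999) showed that Neighbor Joining has the best possible safety radius for this error, and Gascuel and McKenzie (2004) did the same for the usual linkage algorithms on ultrametric trees. The latter authors point to convergence rates as a use of the safety radius, but warn that a worst-case analysis may misjudge behavior under random errors (see also Gascuel and Steel 2016). Indeed, the rates obtained in this way are exponential in the diameter of the tree, or in its depth when long distances are discarded (Erdős et al. 1999).

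The second approach estimates ancestral states. When all edge lengths are bounded below, discretized, and bounded above by a constant less than $(\log2)/2$, then $O(\log n)$ sites suffice (Mossel 2004; Daskalakis et al. 2011; see also Mihaescu et al. 2013). Distance methods (Roch 2010) and maximum likelihood (Roch and Sly 2017) attain this rate. Above that length, some trees need polynomially many sites (Mossel 2004).

These results describe the hardest tree in a class. They do not say how many sites a given tree needs when long and short edges are mixed, or whether one algorithm can be close to the best on all such trees. The interplay of long and short edges has been studied for four leaves (Martyn and Steel 2012), but we know of no matching bounds for general trees. A related question is whether pairwise distances converge much more slowly than whole sequences (Roch 2009).

In this paper we answer these questions, up to a polylogarithmic factor, for all trees whose internal edges are bounded below by a constant. We define a number $K(T)$ by a simple recursion. With fewer than $K(T)/64$ sites, $T$ cannot be reliably distinguished from some tree with another structure, whose edge lengths are unrestricted. Conversely, if the internal edges of $T$ have length at least $f\le 1$, a single algorithm recovers $T$ once $k\ge CK(T)(\log(nk)/f)^{10}$. When the edge lengths also lie in a bounded interval, the competitor can be taken to have comparable lengths and to be no harder than $T$, up to a constant.

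Several ingredients are known. Linear estimates of ancestral states and their electrical interpretation come from Evans et al. (2000), and their near optimality from Pemantle and Peres (2010). Roch (2009, 2010) observed that their correlations can be read from the distance matrix, and Mossel et al. (2013) studied them with inexact edge lengths. Choosing agglomeration weights to minimize a variance is the idea of BIONJ (Gascuel 1997). The new step is to learn a nearly best estimate for every cluster of an unknown tree, although long edges may hide neighboring clusters from one another. We do this with a list of overlapping candidate clusters, and decide the structure only afterwards.

We first give notation and definitions (Section 2) and prove the lower bound (Section 3). We then present and analyze the algorithm (Section 4). Next we treat bounded edge lengths (Section 5) and very short edges (Section 6). We end with a discussion (Section 7).

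## 2 Notation and Definitions

The tree $T$ is unrooted and binary, with $n\ge4$ labeled leaves and positive edge lengths $l(e)$. Path lengths are written $d(u,v)$, and $l^*$ is the length of the shortest internal edge. Logarithms are natural unless a base is shown.

At each site, an arbitrary vertex receives a uniform state in $\{-1,1\}$. The state then changes along each edge $e$ independently, with probability $(1-e^{-l(e)})/2$. Thus $\mathbb E[\sigma_u\sigma_v]=e^{-d(u,v)}$. Only the leaf states are observed, and $P_T$ denotes their law. We put
$$H^2(T,T')=\sum_\sigma\big(\sqrt{P_T(\sigma)}-\sqrt{P_{T'}(\sigma)}\big)^2,\qquad h(T)=\inf_{T'}H^2(T,T'),$$
where the infimum is over binary trees on the same leaves with another structure and any positive edge lengths.

Removing an edge leaves two subtrees, whose leaf sets are called *clusters*. There are fewer than $4n$ clusters. For a cluster $X$, the removed edge is its *stem*, $T_X$ is its subtree, and its *root* $r_X$ is the end of the stem in $T_X$. If $|X|\ge2$, then $X$ splits at $r_X$ into two clusters, its *halves*. We call $X$ *proper* if $2\le|X|\le n-2$, that is, if its stem is internal.

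A *probe* is a nonzero sum $Z=\sum_iw_i\sigma_i$ over the leaves, with $w_i\ge0$. It is *in* $X$ if its support is contained in $X$. Write $\langle Z,Z'\rangle=\mathbb E[ZZ']$ and $\rho(Z,Z')=\langle Z,Z'\rangle/(\|Z\|\|Z'\|)$. By the triangle inequality for $d$, every vertex $v$ satisfies
$$\langle Z,Z'\rangle\ge\langle Z,\sigma_v\rangle\langle\sigma_v,Z'\rangle,\tag{1}$$
with equality when $v$ separates the two supports.

The *information* of $Z$ about $v$ is $I(Z,v)=\rho(Z,\sigma_v)^2$. Let $I(X,v)$ be its maximum over probes in $X$, and let $I(X)=I(X,r_X)$. For $Z$ in $X$ and $v$ outside $T_X$, we have $I(Z,v)=e^{-2d(r_X,v)}I(Z,r_X)$.

Suppose $v$ separates two probes with informations $a$ and $b$ about $v$. By (1), their best nonnegative combination has information
$$a\oplus b=\Big(\min_{0\le\lambda\le1}\big[\lambda^2/a+(1-\lambda)^2/b+2\lambda(1-\lambda)\big]\Big)^{-1}.$$
We set $a\oplus0=0\oplus a=a$. This operation is nondecreasing in both arguments, and
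$$\max(a,b)\le a\oplus b\le a+b,\qquad(sa)\oplus(sb)\ge s(a\oplus b)\quad(0\le s\le1).\tag{2}$$
A single leaf has $I(X)=1$, and a cluster with halves $A,B$ has $I(X)=I(A,r_X)\oplus I(B,r_X)$.

Finally, let $X$ range over the proper clusters. Let $A,B$ be its halves in either order, $E$ its complement, $u=r_X$ and $v=r_E$. Define $K=K(T)$ and $\kappa=K^{-1/2}$ by
$$\frac1K=\min\Big\{I(A,u)I(B,u),\ \ e^{2l(uv)}I(B,u)I(E,v)\Big\},\tag{3}$$
the minimum being over all these choices. By (2), $I(X)^2\ge I(A,u)I(B,u)$. Hence
$$I(X)\ge\kappa\quad\text{whenever }|X|\le n-2.\tag{4}$$

## 3 A Lower Bound for Each Tree

We need two lemmas. The first follows the concave recursion argument of Pemantle and Peres (2010). We give a proof because we need a constant that does not depend on the edge lengths.

**Lemma 1** *Let $m_X$ be the conditional expectation of $\sigma_{r_X}$ given the states of a cluster $X$. Then $\mathbb E[m_X^2]\le4I(X)$.*

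*Proof.* Let $v$ be either end of the stem of $X$, and $m$ the conditional expectation of $\sigma_v$ given the states of $X$. Put
$$\varphi(m)=m\operatorname{artanh}m,\qquad D=\mathbb E\varphi(m),\qquad\Gamma=\frac{I(X,v)}{1-I(X,v)}.$$
We show by induction that $D\le3\Gamma$. For a leaf at its own root, both sides are infinite.

At $r_X$, both quantities are additive over the halves. For $\Gamma$ this follows by carrying out the minimization in $\oplus$. For $D$ it holds because $2D$ is the Kullback–Leibler divergence between the laws of the leaf states given $\sigma_v=1$ and given $\sigma_v=-1$, and the halves are conditionally independent.

Crossing a stem of length $l$ multiplies $m$ by $\theta=e^{-l}$ and $I$ by $\theta^2$. The function $m/\operatorname{artanh}m+m^2/3$ decreases on $(0,1]$. Indeed, with $m=\tanh y$, its derivative has the sign of $\frac23y^2\tanh y-(\sinh y\cosh y-y)$, and $\sinh y\cosh y-y\ge\frac23y^3$. Comparing its values at $\theta|m|$ and $|m|$ gives
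$$\varphi(\theta m)\le G(\varphi(m)),\qquad G(x)=\frac{\theta^2x}{1+(1-\theta^2)x/3}.$$
Since $G$ is concave and increasing, the new value of $D$ is at most $G(3\Gamma)$, which is three times the new value of $\Gamma$.

We conclude that $\mathbb E[m^2]\le\min(1,D)\le\min(1,3I/(1-I))\le4I$. $\square$

**Lemma 2** *Let $\alpha,\beta\ge0$ and $l>0$. Consider two trees, not necessarily binary, that differ only in how two subtrees $T_A,T_B$ hang from a vertex $p$. In the first they hang by stems of lengths $\alpha,\beta$ from the far end of a common edge of length $l$. In the second they hang directly from $p$, by stems of lengths $\alpha+l,\beta+l$. Then*
$$H^2\le16e^{-2\alpha-2\beta}I(A)I(B).$$

*Proof.* Put $\theta=e^{-l}$, $a=e^{-\alpha}m_A$ and $b=e^{-\beta}m_B$. Consider the joint law of $\sigma_p$, the states of $A$ and the states of $B$. Relative to the product of its three marginals, its densities in the two trees are
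$$1+\theta\sigma_p(a+b)+ab\qquad\text{and}\qquad(1+\theta\sigma_pa)(1+\theta\sigma_pb).$$
The other leaves are generated from $\sigma_p$ in the same way in both trees. So $H^2$ is at most the $\chi^2$ divergence between these densities. As $a$ and $b$ have symmetric laws, this divergence equals
$$(1-\theta^2)^2\,\mathbb E\frac{a^2}{1-\theta^2a^2}\,\mathbb E\frac{b^2}{1-\theta^2b^2}\le\mathbb E[a^2]\,\mathbb E[b^2].$$
Now apply Lemma 1. $\square$

**Theorem 1** *Every tree satisfies $h(T)\le16/K(T)$. If $k<1/(4h(T))$, and in particular if $k<K(T)/64$, there is a tree $T'$ with another structure such that every method errs with probability greater than $1/4$ on $T$ or on $T'$.*

*Proof.* Use the notation of (3), with $l=l(uv)$ and stem lengths $l_A,l_B$.

If a term of the first kind attains the minimum, apply Lemma 2 to $A,B$ with $p=v$. Here $T$ is the first tree of the lemma.

Otherwise the minimum is attained only by terms of the second kind. Such a term has $l_B>l$. For if $l_B\le l$, it is at least $I(B)I(E)$, which by (2) is at least the smallest term of the first kind. Apply Lemma 2 to $B,E$ with $p=u$ and stem lengths $l_B-l$ and $0$. Here $T$ is the second tree of the lemma.

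In both cases the other tree has $H^2\le16/K$, and in it $A$, $B$ and the halves of $E$ meet at one point. It is therefore a limit of binary trees with another structure, which proves the first claim.

If $k<1/(4h(T))$, choose $T'$ with $kH^2(T,T')<1/4$. The total variation distance for $k$ sites is at most $\sqrt{kH^2}<1/2$. The two error probabilities of any method then sum to more than $1/2$. $\square$

## 4 An Agglomerative Algorithm

### 4.1 Description

The algorithm is given a number $f$ with $0<f\le\min(1,l^*)$. Put
$$L=\Big\lceil\frac{\log(nk)}f\Big\rceil,\quad N=L\lceil\log_2n\rceil,\quad\eta=\frac1{100L},\quad t=\frac{C_0L^{5/2}}{\sqrt k},\quad\tau=\frac{\eta t}4,$$
where $C_0\ge1$ is an absolute constant fixed in Lemma 3. Note that $L\ge2$, $N\le2L^2$ and $\eta\le f/100$.

The sites are divided into $N+1$ batches of size $\lfloor k/(N+1)\rfloor$. Let $\delta_{ij}$ be the proportion of sites in the current batch at which leaves $i,j$ differ. We estimate $\langle Z,Z'\rangle$ by
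$$[Z,Z']=\sum_{i,j}w_iw'_j(1-2\delta_{ij}),$$
and $\rho(Z,Z')$ by $\hat\rho(Z,Z')=[Z,Z']/\sqrt{[Z,Z][Z',Z']}$.

The first stage maintains a list of *forks*. A fork $x$ consists of two probes, called its *prongs*, a convex combination $Z_x$ of them, and a *score*. In the fork of a leaf $i$, all three probes are $\sigma_i$ and the score is 1. Two forks determine four pairs $(W,W')$, made of one prong from each.

- The forks are *linked* if all four pairs have disjoint supports and $\hat\rho(W,W')\ge t$, and the four numbers $[W,W']$ are within a factor $e^f$ of one another.
- Two non-leaf forks are *twins* if all four pairs have $[W,W']\ge e^{-f/2}$, and at least two pairs each have intersecting supports or $[W,W']\ge e^f$.

The first stage is as follows.

1. Start with the $n$ leaf forks.
2. Open a new batch. For every ordered triple $x,y,z$ of pairwise linked forks in the list, put
$$\mu_x=\big([Z_x,Z_y][Z_x,Z_z]/[Z_y,Z_z]\big)^{1/2},$$
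and define $\mu_y$ by exchanging $x$ and $y$. Form a new fork with prongs $W=Z_x/\mu_x$ and $W'=Z_y/\mu_y$. Its combination $Z=\lambda W+(1-\lambda)W'$ minimizes $[Z,Z]$ over $\lambda\in[0,1]$, and its score is this minimum. Accept it if $[W,W]$ and $[W',W']$ are at most $1/t$ and within a factor $L$ of each other.
3. Examine the old non-leaf forks and the accepted new forks in order of increasing score. Discard each one that is a twin of a fork already retained. The retained forks and the leaf forks form the new list.
4. Steps 2–3 make one *round*. Perform $N$ rounds in all.

The second stage uses the last batch and the set $\mathcal P$ of probes $Z_x$ in the final list. Put $\rho^-=\max(0,\hat\rho-3\tau)$ and $\rho^+=\hat\rho+3\tau$. A pair of disjoint leaf sets $X,Y$ is *refuted* if $\mathcal P$ contains $Z_1$ in $X$, $Z_2$ in $Y$, and $Z_3,Z_4$ in the complement of $X\cup Y$, such that
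$$\rho^-_{13}\rho^-_{24}>\min(\rho^+_{12}\rho^+_{34},\ \rho^+_{14}\rho^+_{23}).\tag{5}$$
Here the subscripts name the probes. The pair is *admissible* if it is not refuted and $\mathcal P$ contains a probe in $X$ and a probe in $Y$ with $\hat\rho\ge t$.

5. Start with one group for each leaf. Join an admissible pair of groups, and repeat until three groups remain. Output the resulting unrooted structure.

The algorithm stops with failure if a step is undefined or the list exceeds $4n$ forks. It therefore always uses polynomially many arithmetic operations.

### 4.2 Convergence Rate

We prove five lemmas before the main theorem. Throughout, we assume that $k\ge(1600C_0)^2KL^{10}$. With $c=1/(400L)$, this is equivalent to
$$c\kappa\ge4L^{3/2}t.\tag{6}$$
In particular $t<1$ and $\kappa\ge k^{-1/2}$. We write $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^\eta b$.

**Lemma 3** *If $C_0$ is large enough, the following holds with probability at least $1-1/(nk)$. For every batch, and all probes $Z,Z'$ belonging to forks in the list when that batch is opened,*
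$$\big|[Z,Z']-\langle Z,Z'\rangle\big|\le\tau\|Z\|\|Z'\|.$$

*Proof.* The states form a ferromagnetic Ising model with pair interactions and no external field. In such a model, every nonnegative combination $Z$ of spins satisfies $\mathbb Ee^{sZ}\le e^{s^2\|Z\|^2/2}$ for all real $s$ (Newman 1975). So $ZZ'/(\|Z\|\|Z'\|)$ is subexponential with an absolute bound on its norm.

For fixed probes and a batch of $k_0$ sites, Bernstein's inequality bounds the failure probability by $2e^{-c_0k_0\tau^2}$, with $c_0>0$ absolute (Vershynin 2018, Sections 2.7–2.8). Since $k_0\ge k/(6L^2)$, this is at most $2e^{-10L}\le2(nk)^{-10}$ for large $C_0$. The list depends only on earlier batches and holds at most $12n$ probes. A union bound over pairs and batches finishes the proof. $\square$

From now on we assume this event. The bound also covers the prongs created in a round, since they are multiples of old probes. For all these probes it gives
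$$|\hat\rho-\rho|\le3\tau\le t/2,\qquad\text{and}\qquad[Z,Z']=e^{\pm\eta}\langle Z,Z'\rangle\ \text{ if }\hat\rho(Z,Z')\ge t.\tag{7}$$

A leaf fork *represents* its leaf. A non-leaf fork $x$ represents a cluster $X$ with root $r$ if it has one prong in each half of $X$, and its prongs $W$ and score $V$ satisfy
$$\langle W,\sigma_r\rangle=e^{\pm2\eta},\quad\|W\|^2\le\frac2t,\quad I(W,r)\ge\frac{I(Z_x,r)}{2L},\quad V\,I(Z_x,r)=e^{\pm5\eta}.\tag{8}$$
Leaf forks also satisfy (8). The next lemma shows that the two tests have their intended meaning.

**Lemma 4** *Let $x,y$ be forks of the current round that represent clusters $X,Y$.*

*(a) If $x,y$ are linked, then $X\cap Y=\emptyset$.*

*(b) If $X\cap Y=\emptyset$ and $\rho(Z_x,Z_y)\ge4Lt$, then $x,y$ are linked.*

*(c) If neither is a leaf fork, they are twins exactly when $X=Y$.*

*Proof.* Put $u=r_X$ and $v=r_Y$. For a pair of prongs define
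$$g(W,W')=\frac{\langle W,W'\rangle}{\langle W,\sigma_u\rangle\langle W',\sigma_v\rangle}.$$
This is a weighted mean of $\exp(d(i,u)+d(j,v)-d(i,j))$ over leaves $i,j$ of the two supports. By (7) and (8), $[W,W']=e^{\pm5\eta}g$ whenever $\hat\rho(W,W')\ge t$.

(a) Suppose that $X$ and $Y$ meet. Then one root lies in the other subtree, say $v\in T_X$. Since the supports are disjoint, $x$ is not a leaf fork.

There is a prong $W'$ of $y$, lying in a half $A$ of $X$, such that every path from $u$ to its support passes through $v$. If $u\ne v$, take a prong whose half does not have $u$ in its subtree, or the leaf itself if $y$ is a leaf fork. If $u=v$, then $X$ and $Y$ share a half, and we take the prong of $y$ in it.

Let $W_A$ be the prong of $x$ in $A$, and $W_B$ the other. Then $g(W_B,W')=e^{-d(u,v)}$. The set $A$ contains two disjoint supports, so its stem is internal. The paths from both supports to $u$ use this stem, so $g(W_A,W')\ge e^{-d(u,v)+2f}$. The two estimates differ by a factor at least $e^{2f-10\eta}>e^f$, a contradiction.

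(b) All four pairs have disjoint supports and $g=e^{-d(u,v)}$. By (8),
$$\rho(W,W')=e^{-d(u,v)}\sqrt{I(W,u)I(W',v)}\ge\rho(Z_x,Z_y)/(2L)\ge2t.$$
So $\hat\rho\ge t$, and the four estimates are within a factor $e^{10\eta}\le e^f$.

(c) By Lemma 3 and (8), each $[W,W']$ is within $\eta$ of a number of the form $e^{\pm4\eta}g$. If $u\ne v$, some pair has $g=e^{-d(u,v)}\le e^{-f}$, and its estimate is below $e^{-f/2}$.

Suppose $u=v$. A pair in different halves has disjoint supports and $g=1$, so its estimate lies in $[e^{-f/2},e^f)$. A pair in the same half has $g\ge1$. Either that half is a leaf and the supports meet, or $g\ge e^{2f}$ and the estimate exceeds $e^f$. There are two such pairs if $X=Y$, and only one otherwise. $\square$

**Lemma 5** *After every round, the forks in the list represent distinct clusters. A fork accepted from a triple $x,y,z$ represents a cluster rooted at the median $w$ of their three roots. The fork retained for this cluster has information about $w$ at least*
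$$e^{-10\eta}\big(I(Z_x,w)\oplus I(Z_y,w)\big).$$

*Proof.* We use induction on the rounds. By Lemma 4(a), the clusters of $x,y,z$ are disjoint. They therefore lie in the three different branches at $w$. By (1),
$$\langle Z_x,\sigma_w\rangle^2=\langle Z_x,Z_y\rangle\langle Z_x,Z_z\rangle/\langle Z_y,Z_z\rangle.$$
Each factor on the right is a nonnegative combination of inner products of prongs, so (7) estimates it within $e^{\pm\eta}$. This gives the first condition of (8) for the new prongs. It follows that every convex combination $Z$ of them satisfies
$$[Z,Z]\,I(Z,w)=e^{\pm5\eta}.\tag{9}$$

If the fork is accepted, its prongs have squared norm at most $2/t$, and their informations are within a factor $e^{10\eta}L$. With (2) and (9), this gives the rest of (8). So the fork represents the union of the two branches at $w$ that contain the clusters of $x$ and $y$.

By (9), its score is at most $e^{5\eta}/(I(Z_x,w)\oplus I(Z_y,w))$. By Lemma 4(c), step 3 keeps exactly one fork, of least score, for each represented cluster. The last condition of (8) gives the stated bound. $\square$

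Let $J_s(X,v)$ be the largest value of $I(Z_y,v)$ over the forks $y$ present after round $s$ that represent a subset of $X$. Put $J_s(X)=J_s(X,r_X)$. We say that $X$ is *covered* after round $s$ if $J_s(X)\ge cI(X)$. The following lemma is the heart of the proof.

**Lemma 6** *After round $N$, every cluster with at most $n-2$ leaves is covered.*

*Proof.* We first study one round, then $L$ rounds, and then double the size of the covered clusters.

*One round.* Let $X,X'$ be the halves of a proper cluster with root $w$. Let $X$ have root $u$ and halves $A,B$. Suppose that $A,B,X'$ are covered after round $s<N$. We claim that
$$J_{s+1}(X)\ge e^{-3/L}\big(J_s(A,u)\oplus J_s(B,u)\big).\tag{10}$$
Let the forks $x,y,z$ attain $a=J_s(A,u)$, $b=J_s(B,u)$ and $J_s(X')$. We may assume $a\ge b$.

If $b<2a/L$, then $a\ge e^{-2/L}(a\oplus b)$ by (2). Either $x$ survives the round, or a twin with no larger score does. By (8) this loses at most a factor $e^{10\eta}$, so (10) holds.

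Otherwise $b\ge(a+b)/L\ge cI(X)/L$. By (1) and (3), $\rho(Z_x,Z_y)^2=ab\ge c^2\kappa^2$. Likewise, both $\rho(Z_x,Z_z)^2$ and $\rho(Z_y,Z_z)^2$ are at least
$$(c/L)I(X,w)\cdot cI(X',w)\ge c^2\kappa^2/L.$$
By (6) and Lemma 4(b), the three forks are pairwise linked, and their median is $u$. We have $a/b\le L/2$, and $b\ge c\kappa/L\ge4t$ by (4) and (6). So (9) shows that the new fork is accepted, and Lemma 5 gives (10).

*Limited depth.* Let $I_i(X)$ be the largest information about $r_X$ of a probe in $X$ that uses only leaves within $i$ edges of $r_X$, or zero if there are none. We claim that
$$I_L(X)\ge I(X)/4\quad\text{whenever }|X|\le n-2.\tag{11}$$
Take an optimal probe with $\|Z\|=1$. All correlations are nonnegative, so $\sum w_i^2\le1$ and $\sum w_i\le\sqrt n$. Delete the leaves more than $L$ edges from $r_X$. This does not increase the norm, and it decreases $\langle Z,\sigma_{r_X}\rangle$ by at most $\sqrt n\,e^{-fL}\le1/(2k)$. By (4) this is at most $\sqrt{I(X)}/2$, which proves (11).

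*Doubling.* We prove by induction on $j$ that all clusters with at most $\min(2^j,n-2)$ leaves are covered after every round $s$ with $jL\le s\le N$. For $j=0$ this holds because leaf forks are never discarded.

Assume it for $j$. Let $\mathcal G$ be the family of halves of proper clusters having at most $2^j$ leaves. It is closed under taking halves, and (10) applies to its non-leaf members whenever $s\ge jL$. The numbers $I_i$ obey the recursion for $I$, with $i$ decreasing by one in the halves. So (2), (10) and induction on $i$ give $J_{s+i}(X)\ge e^{-3i/L}I_i(X)$ for $X\in\mathcal G$ and $s\ge jL$. With (11), we obtain
$$J_s(X)\ge I(X)/100\qquad(X\in\mathcal G,\ \ s\ge(j+1)L).\tag{12}$$

Now let $X$ be proper, with $|X|\le2^{j+1}$. Split off its smaller half, and repeat on the larger half, stopping after $L$ steps or at a leaf. Every part split off has at most $2^j$ leaves. By (2), the informations of all the parts about $r_X$ sum to at least $I(X)$. If the last part is not a leaf, it contributes at most $e^{-2fL}\le I(X)/2$. In either case some part $Y$ with $|Y|\le2^j$ has $I(Y,r_X)\ge I(X)/(2L)$.

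If $Y$ is a leaf, its fork covers $X$. Otherwise one half of $Y$ belongs to $\mathcal G$ and has information at least $I(X)/(4L)$ about $r_X$. Then (12) gives $J_s(X)\ge I(X)/(400L)$ for $s\ge(j+1)L$. This completes the induction, and $j=\lceil\log_2n\rceil$ gives the lemma. $\square$

Our last lemma concerns the second stage.

**Lemma 7** *Suppose the leaves are partitioned into at least four clusters. Two of them, $X$ and $Y$, are admissible exactly when they are the halves of a cluster.*

*Proof.* Suppose first that they are the halves of a cluster, which is then proper. By Lemma 6 and (3), they contain probes of $\mathcal P$ with $\rho\ge c\kappa\ge2t$, and hence $\hat\rho\ge t$. For any probes as in (5), applying (1) at $r_{X\cup Y}$ gives
$$\rho_{13}\rho_{24}=\rho_{14}\rho_{23}\le\rho_{12}\rho_{34}.$$
Since $\rho^-\le\rho\le\rho^+$, the pair is not refuted.

For the converse we first give a criterion for refutation. Suppose $Z_1,Z_3$ lie in two different branches at a vertex $u$, and $Z_2,Z_4$ in two different branches at another vertex $v$, with all four branches off the path from $u$ to $v$. Put $\theta=e^{-d(u,v)}\le e^{-f}$. Let $a_1,a_2$ be the correlations of $Z_1,Z_3$ with $\sigma_u$, and $b_1,b_2$ those of $Z_2,Z_4$ with $\sigma_v$, each in either order. Then (5) holds provided that
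$$a_1a_2,\quad b_1b_2,\quad a_1b_2/\theta,\quad a_2b_1/\theta\quad\text{are all at least }t/2.\tag{13}$$
To see this, put $P=a_1a_2$, $Q=b_1b_2$, $P'=\theta a_1b_2$ and $Q'=\theta a_2b_1$. The last two are the correlations in one of the products on the right of (5). By (13), each of the four numbers is at most $2PQ/t$. Hence
$$(P-6\tau)(Q-6\tau)-(P'+6\tau)(Q'+6\tau)\ge PQ(1-\theta^2-12\eta)>0,$$
and (5) follows from (7).

Now suppose that $X,Y$ are not the halves of a cluster, but contain probes with $\hat\rho\ge t$. We must refute the pair. Let $u\ne v$ be the outer ends of their stems. Let $U,V$ be the clusters that leave the path from $X$ to $Y$ at $u$ and $v$. Choose the most informative probes $Z_1,Z_2,Z_3,Z_4$ of $\mathcal P$ in $X,Y,U,V$ respectively. Then $\rho_{12}\ge t/2$. Order the correlations so that $a_1\ge a_2$ and $b_1\ge b_2$.

The clusters $X\cup U$ and $E=Y\cup V$ are proper, so Lemma 6 and (3) give $a_1a_2\ge c\kappa$ and $b_1b_2\ge c\kappa$. If $\theta a_1\le b_1$ and $\theta b_1\le a_1$, then (13) follows. By symmetry we may therefore assume that $\theta a_1>b_1$. Then $a_1b_2/\theta\ge b_1b_2$, so only the last term of (13) is in doubt. Note also that $b_1^2\ge cI(E)/2$. There are three cases.

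- If $a_2$ belongs to $Z_1$, then $a_2b_1/\theta\ge\rho_{12}\ge t/2$.
- If $a_1$ belongs to $Z_1$ and $u,v$ are adjacent, the second term of (3) gives $a_2b_1/\theta\ge c\kappa/\sqrt2$.
- If $a_1$ belongs to $Z_1$ and $u,v$ are not adjacent, we change the third probe. Let $u'$ be the neighbor of $v$ on the path, and $U'$ the cluster that leaves the path there. Replace $Z_3$ by the best probe of $\mathcal P$ in $U'$. Let $a,a'$ be the correlations of $Z_1,Z_3$ with $\sigma_{u'}$, and put $\theta'=e^{-d(u',v)}$. The cluster $U'\cup E$ is proper, so $a'\theta'b_1\ge c\kappa/\sqrt2$. Also $\theta'a=\theta a_1>b_1$. Therefore $aa'$, $ab_2/\theta'$ and $a'b_1/\theta'$ are all at least $c\kappa/\sqrt2$.

By (6), the criterion (13) holds in every case, and the pair is refuted. $\square$

We can now state the main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $T$ be any binary tree with $n\ge4$ leaves, let $0<f\le\min(1,l^*)$, and let $k$ sites be generated independently under the two-state symmetric model. If*
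$$k\ge C\,K(T)\left(\frac{\log(nk)}f\right)^{10},$$
*the algorithm of Section 4.1 returns the structure of $T$ with probability at least $1-1/(nk)$. In particular, this holds if $k\ge16C\,h(T)^{-1}(\log(nk)/f)^{10}$.*

*Proof.* For large $C$ the hypothesis implies (6). On the event of Lemma 3, Lemma 5 shows that the first stage runs to completion.

In the second stage, suppose that the groups are clusters and that at least four remain. Contracting their subtrees gives a binary tree, in which some two leaves are neighbors. By Lemma 7, an admissible pair exists and every admissible pair has a cluster as its union. By induction all $n-3$ joins are correct, and they give all internal edges of $T$. The last assertion follows from Theorem 1. $\square$

The algorithm does not need to know $K(T)$. One may also take $f=1/\log(nk)$. This gives a method with no tuning parameter, which is within a factor $O(\log^{20}(nk))$ of the bound of Theorem 1 on every tree with $l^*\ge1/\log(nk)$.

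## 5 Trees with Bounded Edge Lengths

The competitor in Theorem 1 may have a very short internal edge, and so be harder to reconstruct than $T$. For bounded edge lengths this can be avoided. Let $R(T)$ be the largest value of $1/I(X)$ over proper clusters.

**Theorem 3** *Suppose all edge lengths of $T$ lie in $[f,g]$. Then $R(T)^2\le K(T)\le e^{4g}R(T)^2$. Moreover, there is a tree $T'$ with another structure and edge lengths in $[f/2,2g]$ such that*
$$K(T')\le C_gK(T),\qquad H^2(T,T')\le C_g/K(T),$$
*where $C_g$ depends only on $g$.*

*Proof.* The first claim follows from (3) and (4). Let $X$ attain $R=R(T)$.

If $|X|=2$, then $R\le e^{2g}$. Interchange two subtrees across the stem of $X$, keeping all lengths, and use $H^2\le2$.

Otherwise $X$ has halves $A\cup B$ and $F$, where $A,B$ are the halves of the former. Apply Lemma 2 twice, with $p=r_X$. First remove the common edge of $A$ and $B$, and then give $A$ and $F$ a common edge of length $f/2$. Each of $A,B,F$ has information at most $1/R$ about $p$. So each change has $H^2\le16e^{4g}/R^2$, and $H^2(T,T')\le64e^{4g}/R^2$. The new lengths lie in $[f/2,2g]$.

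In both cases, distances between corresponding vertices change by $O(g)$. The information of any probe about any vertex thus changes by a factor $e^{O(g)}$. Every proper cluster of $T'$ contains a cluster of $T$ whose root is within $O(g)$ of its own. Hence $R(T')\le e^{O(g)}R(T)$, and the first claim bounds $K(T')$. $\square$

For fixed $f$ and $g$, our algorithm therefore succeeds on both trees with $R(T)^2$ sites times a polylogarithmic factor, while no method succeeds on both with a small multiple of $R(T)^2$.

As an illustration, take a complete binary tree with all lengths equal to $g$. For a cluster of height $m$, the recursion gives
$$1/I(X)=1+(1-e^{-2g})\sum_{j=1}^m(e^{2g}/2)^j.$$
So $K(T)$ has order $1$, $\log^2n$ or $n^{4g/\log2-2}$, according as $g$ is below, at or above $(\log2)/2$. Estimating the longest distance to within the safety radius takes order $n^{4g/\log2}$ sites.

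## 6 Distance Methods and Very Short Edges

We now show that pairwise distances do lose information as $l^*$ tends to zero.

**Theorem 4** *There is a constant $c_1>0$ such that, for all small $p>0$, there are six-leaf trees $T,T'$ with different structures, $l^*=2p^3$ and $h(T)=h(T')\ge c_1p^3$, for which the following holds. Any method that sees only the matrices $[\delta_{ij}]$ of $M$ fixed disjoint batches, with $k$ sites in all, errs with probability greater than $1/4$ on one of them unless $Mk\ge c_1p^{-4}$.*

*Proof.* Identify a site pattern with a set $S$ of leaves modulo complementation. The patterns form a group under symmetric difference. Let $|S|\in\{0,1,2,3\}$ be the size of the smaller side. Give $T$ the internal splits $\{1,2\}$, $\{1,2,3\}$, $\{5,6\}$, and give each edge with split $S$ the length $2p^{|S|}$. Obtain $T'$ by exchanging leaves 3 and 4.

By Hadamard conjugation (Hendy and Penny 1993), the pattern law of any tree is a convolution exponential $P=\exp_*\gamma$. Here $\gamma(S)=l(e)/2$ if $S$ is the split of $e$, $\gamma$ vanishes at the other nonempty patterns, and its values sum to zero. The norm $\|F\|=\sum_S|F(S)|p^{-|S|}$ is submultiplicative under convolution. For $T$ we have $\|\gamma\|\le18$, so $P$ and its convolution inverse have bounded norm.

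Suppose another tree, with law $Q=\exp_*\gamma'$, is at squared Hellinger distance at most $\varepsilon p^3$ from $T$, where $\varepsilon\le1$. Since $P(S)=O(p^{|S|})$, we get $\|Q-P\|=O(\sqrt\varepsilon)$. For a small constant $\varepsilon$, the power series for $\log_*(P^{-1}*Q)$ then gives $\|\gamma'-\gamma\|<1$. So that tree contains all splits of $T$, which proves $h(T)\ge\varepsilon p^3$.

Now consider a batch of $b$ sites. Its matrix of difference counts is the sum of the cut metrics $\Delta_S$ of its patterns. Let $P^\circ$ be $P$ conditioned on $|S|\le2$. Each such pattern has probability of order $p^{|S|}$.

Adding or subtracting one $\Delta_S$ with $|S|\in\{1,2\}$ changes the law of a sum of at least $b/2$ samples from $P^\circ$ by $O(1/(p\sqrt b))$ in total variation. To see this, condition on the counts of all patterns other than $S$ and $\emptyset$. The count of $S$ is then binomial, and a unit shift changes a binomial law by its largest atom.

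The number $m$ of sites with $|S|=3$ has mean $O(bp^3)$, and exceeds $b/2$ with probability $O(p^3)$. Moreover,
$$\Delta_{xyz}=\Delta_{xy}+\Delta_{xz}+\Delta_{yz}-\Delta_x-\Delta_y-\Delta_z.$$
Replacing these $m$ sites by fresh samples from $P^\circ$ thus amounts to at most $7m$ shifts, which given $m$ are independent of the other sites. It changes the law of the matrix by $O(p^2\sqrt b)$. The same holds for $T'$.

The two conditioned laws differ by $O(p^3)$ at each pattern, so their squared Hellinger distance is $O(p^4)$. Hence the matrices under $T$ and $T'$ are at total variation distance $O(p^2\sqrt b)$. Summing over batches gives $O(p^2\sqrt{Mk})$, which is below $1/2$ when $Mk<c_1p^{-4}$ and $c_1$ is small. $\square$

Thus, for such methods, the number of batches times the overhead $k\,h(T)$ must sometimes be of order at least $(l^*)^{-1/3}$.

## 7 Discussion

In the two-state symmetric model, we have shown that: (i) every tree has a competitor that cannot be excluded with fewer than order $K(T)$ sites; (ii) when the internal edges are bounded below by a constant, one agglomerative algorithm matches this bound on every tree, up to a polylogarithmic factor; (iii) without such a bound, methods that read a polylogarithmic number of distance matrices cannot do so.

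The safety radius treats all entries of the distance matrix alike. Our results identify what matters under sampling error, namely the correlations between the best weighted averages of neighboring clusters. The useful weights arise from the same convex combinations as in the class of algorithms studied by Gascuel and McKenzie (2004), applied to correlations. Under the condition on $l^*$, no method can be reliable on both $T$ and its nearest competitors with much shorter sequences than our algorithm needs. This includes maximum likelihood.

The results have limits. The exponent 10 and the constants are not optimized, and the algorithm is not proposed for practical use. For the trees covered by the known $O(\log n)$ bounds, those bounds are better. Ultrametric trees are included, but we recover only the unrooted structure, and a method that assumes a molecular clock faces fewer competitors. Lemma 1 is specific to two symmetric states.

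Two questions remain open. One is whether the polylogarithmic factor can be reduced to $O(\log n)$. The other is whether a polynomial-time method that uses whole site patterns can approach $1/h(T)$ with no condition on $l^*$.
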